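\documentclass[a4paper,USenglish]{lipics-v2021}

\newcommand{\CG}{\mathcal{G}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\cross}{\mathsf{cross}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\emin}{\equiv_{\min}}
\newcommand{\emax}{\equiv_{\max}}
\newcommand{\ser}{\triangleright}

\nolinenumbers
\hideLIPIcs

\title{Error Rates of Randomized Coordinated Attack: A Gap, and Rational Exponents on Both Sides}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Rates of Randomized Coordinated Attack}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Distributed algorithms}
\ccsdesc[300]{Theory of computation~Modal and temporal logics}
\keywords{Randomized coordinated attack, Oblivious message adversaries, Nested knowledge, Tower of Hanoi}

\begin{document}
\maketitle

\begin{abstract}
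In randomized coordinated attack, processes exchange messages over unreliable links for $R$ rounds and must then take the same decision, except with a small probability of error. If any message may be lost, the optimal error is $1/R$. For iterated immediate snapshots, the known lower bound is exponentially small. We ask which other behaviors are possible.

We consider a fixed set of processes and an adversary that does not see the coins and picks the communication graph of each round from a fixed set containing the complete graph. We prove a gap theorem. As $R$ grows, the optimal error is eventually zero, or it is positive and at most $\exp(-\Omega(R^c))$ for some $c>0$, or it is at least an inverse polynomial. Rates such as $R^{-\log R}$ never occur. The case is determined by the least and the greatest fixed point of a single operator, and can be computed in polynomial time from the list of graphs.

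We then show that many rates occur on each side of the gap. For every rational $\alpha\geq 1$ there is an adversary whose optimal error is $\Theta(R^{-\alpha})$, and another whose optimal error is $\exp(-\Theta(R^{1/\alpha}))$. The number of processes depends on $\alpha$. The reciprocals of these rates describe how deep nested knowledge of the inputs becomes when no message is lost. The proofs treat rounds as the discs, and communication graphs as the pegs, of a Tower of Hanoi.
\end{abstract}

\section{Introduction}
Coordinated attack~\cite{AEH75,Gray78} asks a group of processes to settle on a joint action within a fixed number $R$ of synchronous rounds, although their messages may be lost. Under arbitrary losses no deterministic algorithm can do this, because the processes never attain common knowledge of their inputs~\cite{HM90}. Varghese and Lynch~\cite{VL96} let the processes toss coins and tolerate a small error. Each process has a binary input, and the requirements are as follows.
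\begin{description}
\item[Validity:] If some input is $0$, then everybody decides $0$. If all inputs are $1$ and no message is lost, then everybody decides $1$.
\item[Randomized Agreement:] For every choice of inputs and losses, two processes decide differently with probability at most $\epsilon$.
\item[Termination:] Everybody decides at the end of round $R$.
\end{description}
Their algorithm achieves $\epsilon=1/R$. Knight, Lehnherr and Rajsbaum~\cite{KLR26} recently analyzed it in epistemic logic and proved that $1/R$ is optimal. They also stated the problem for an arbitrary \emph{communication pattern}, that is, a set $\CG$ of graphs from which the adversary picks one in each round. For the pattern of iterated immediate snapshots they obtained a lower bound of order $3^{-R}$.

These two bounds are far apart, and they suggest a question.
\begin{quote}
As $\CG$ ranges over all communication patterns, at which rates can the optimal error $\epsilon_\CG(R)$ decay?
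\end{quote}
The question has an epistemic form. In an execution without losses, the processes receive the same messages under every pattern. What they know about each other's knowledge still depends on which losses they consider possible. How fast can the depth of this knowledge grow?

One might expect linear and exponential growth to be the only finite options. This is far from true, although there is a large range of rates that never occur. For patterns that contain the complete graph, with the pattern fixed and $R\to\infty$, our contributions are:
\begin{enumerate}
\item A gap theorem (Theorem~\ref{thm:gap}). Either $\epsilon_\CG(R)=\Omega(R^{-d})$ for some $d$, or $\epsilon_\CG(R)\leq\exp(-\Omega(R^{c}))$ for some $c>0$. A polynomial-time test tells which.
\item For every rational $\alpha\geq1$, a pattern with $\epsilon_\CG(R)=\Theta(R^{-\alpha})$ (Theorem~\ref{thm:poly}).
\item For every rational $\alpha\geq1$, a pattern with $\epsilon_\CG(R)=\exp(-\Theta(R^{1/\alpha}))$ (Theorem~\ref{thm:stretched}).
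\end{enumerate}
In the last two results the number of processes depends on $\alpha$, and no $\alpha<1$ is possible.

Section~\ref{sec:model} sets up the model and reduces the question to the length of indistinguishability chains. Section~\ref{sec:gap} presents the gap theorem, and Section~\ref{sec:rates} constructs the two families of patterns. Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the Appendix.

\subsection*{Additional Related Work}
The closest work is~\cite{KLR26}. We are not aware of earlier work on the set of possible error rates.

Communication patterns are also called oblivious message adversaries. Coulouma, Godard and Peters~\cite{CGP15} characterized those that allow deterministic consensus by an equivalence relation on graphs, and Winkler et al.~\cite{WPRSS24} computed it by successive refinement. Our greatest fixed point, and the proof that it detects zero error, adapt their method to coordinated attack. The new part of Theorem~\ref{thm:gap} is the role of the \emph{least} fixed point.

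Asymptotic consensus offers a contrast. It is solvable exactly when every graph of the pattern has a rooted spanning tree, and then convergence is geometric~\cite{CFN15}. It cannot be faster than geometric unless exact consensus is solvable~\cite{FNS21}, and our exponential lower bound is an analogue of that result. Intermediate rates therefore do not arise for that problem.

The Tower of Hanoi with $k\geq3$ pegs and $m$ discs takes $\exp(\Theta(m^{1/(k-2)}))$ moves. The upper bound comes from the batching strategy of Frame and Stewart~\cite{FS41}. The lower bound is due to Szegedy~\cite{Sze99} and was sharpened by Chen and Shen~\cite{CS04}. We borrow the batching idea, and Lemma~\ref{lem:loose} is the halving argument of~\cite{Sze99,CS04} adapted to a looser puzzle. The same unit-fraction exponents appear in the Schreier graphs of Grigorchuk and \v{S}uni\'c~\cite{GS06}. Reaching the other rational exponents requires the new puzzles of Section~\ref{sec:rates}. Rational exponents also govern the asymptotics of max-plus automata~\cite{CDZ14}; we do not use that result.

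\section{Operational and logical models}\label{sec:model}
We use the operational model of~\cite{VL96,KLR26}. Constants in asymptotic notation may depend on the pattern, and hence on the number of processes.

\subsection{Operational model}
\noindent\textbf{Communication and protocol.}
Let $N$ be a set of $n\geq2$ processes. A \emph{communication graph} $G$ is a directed graph on $N$ with all loops, and $\inn_p(G)$ is the set of processes whose messages reach $p$. We write $\top$ for the complete graph. A \emph{pattern} is a set $\CG$ of communication graphs. We always assume $\top\in\CG$, since otherwise the processes may simply decide $0$. Protocols are full-information. In each round a process tosses private coins and sends its entire state, and after round $R\geq 1$ it decides as a function of its state.

\medskip\noindent\textbf{Adversary.}
Without seeing any coin, the adversary chooses the inputs and a \emph{schedule} $\sigma=(\sigma_1,\dots,\sigma_R)\in\CG^R$. We index schedules \emph{backwards in time}: $\sigma_1$ is the graph of the last round and $\sigma_R$ is the graph of the first. The \emph{optimal error} $\epsilon_\CG(R)$ is the infimum, over protocols that satisfy Validity with certainty, of the largest probability of disagreement that the adversary can cause.

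\subsection{Logical model}
\noindent\textbf{Indistinguishability.}
For $S\subseteq N$, write $G\approx_S H$ if $\inn_q(G)=\inn_q(H)$ for all $q\in S$. The \emph{cone} of $p$ in $\sigma$ is the sequence $S_1\subseteq\dots\subseteq S_{R+1}$ given by
\[
S_1=\{p\},\qquad S_{j+1}=\bigcup_{q\in S_j}\inn_q(\sigma_j).
\]
Write $\sigma\sim_p\tau$ if, given the same inputs and coins, $p$ ends in the same state under both schedules. Apart from coins, the final state of $p$ records exactly the inputs of $S_{R+1}$ and the sets $\inn_q(\sigma_j)$ with $q\in S_j$. Hence
\begin{equation}\label{eq:cone}
\sigma\sim_p\tau\quad\text{iff}\quad \sigma_j\approx_{S_j}\tau_j\ \text{ for all } j\leq R.
\end{equation}
A \emph{chain} is a sequence of schedules in which every two consecutive members are related by some $\sim_p$. Its length is its number of steps.

\medskip\noindent\textbf{Depth.}
Process $p$ is \emph{blind} in $\sigma$ if $S_{R+1}\neq N$, and $\sigma$ is \emph{blind} if some process is blind in it. A blind schedule has no entry $\top$. The \emph{depth} $D_\CG(R)$ is the least length of a chain from $\top^R$ to a blind schedule, or $\infty$ if there is no such chain.

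Let $\phi$ say that all inputs are $1$, and let $E$ stand for ``everybody knows''. When $\phi$ holds, the processes that do not know it are exactly the blind ones. So $D_\CG(R)$ is the largest $d$ for which $E^d\phi$ holds in the execution with all inputs $1$ and no losses. Infinite depth is common knowledge.

\begin{lemma}\label{lem:depth}
For every pattern, $\epsilon_\CG(R)=1/D_\CG(R)$ and $D_\CG(R)\geq R$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

We claim no novelty for this lemma. Its proof is the random key of~\cite{VL96} and the chain argument of~\cite{KLR26}, with $D_\CG(R)$ in place of $R$. The rest of the paper studies the growth of $D_\CG$.

\section{The gap}\label{sec:gap}
A nonempty set $S\subseteq N$ is \emph{closed} in a graph $F$ if $\inn_q(F)\subseteq S$ for all $q\in S$. Suppose that $S$ is closed in $F$ and that $G\approx_S H$. By~\eqref{eq:cone}, for all $p\in S$, all $j\geq0$ and every sequence of graphs $\rho$,
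\begin{equation}\label{eq:link}
F^{j}\,G\,\rho\ \sim_p\ F^{j}\,H\,\rho .
\end{equation}
Think of entry $j$ of a schedule as the $j$-th smallest disc, sitting on the peg $\sigma_j$. Then~\eqref{eq:link} lets a disc pass between $G$ and $H$ while all smaller discs are parked on $F$.

\begin{definition}
Let $\equiv$ be an equivalence relation on $\CG$. A pair $(G,H)\in\CG^2$ is a \emph{$\equiv$-link} if there are a graph $F\equiv G$, called its \emph{witness}, and a set $S$ closed in $F$ such that $G\approx_S H$. Let $\Phi(\equiv)$ be the equivalence relation generated by the $\equiv$-links.
\end{definition}

The operator $\Phi$ is monotone. Iterating it from equality gives its least fixed point $\emin$, and iterating it from the total relation gives its greatest fixed point $\emax$. Each iteration stabilizes within $|\CG|-1$ steps.

\begin{theorem}\label{thm:gap}
Let $\CG$ be a pattern containing $\top$, and let $k$ be the number of classes of $\emin$. Exactly one of the following holds.
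\begin{enumerate}
\item The graph $\top$ is alone in its $\emax$-class. Then $\epsilon_\CG(R)=0$ for all $R\geq n|\CG|$.
\item The graph $\top$ is alone in its $\emin$-class but not in its $\emax$-class. Then $k\geq3$ and
\[
(3|\CG|)^{-R}\ \leq\ \epsilon_\CG(R)\ \leq\ \exp\bigl(-\Omega(R^{1/(k-2)})\bigr).
\]
\item The graph $\top$ is not alone in its $\emin$-class. Then
\[
\Omega\bigl(R^{-(|\CG|-1)}\bigr)\ \leq\ \epsilon_\CG(R)\ \leq\ 1/R.
\]
\end{enumerate}
The case can be determined in time polynomial in $n$ and $|\CG|$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{example}
Take two processes $p$ and $q$. Let $G_p$ be the graph in which only $p$ receives the other's message, define $G_q$ symmetrically, and let $\bot$ consist of the loops.

If all four graphs are allowed, the first application of $\Phi$ to equality joins $\bot$ to $G_p$ and to $G_q$. In the second, $(G_p,\top)$ is a link with witness $\bot$ and $S=\{p\}$. This is Case~3.

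Removing $\bot$ gives the immediate snapshot pattern. Now both equality and the total relation are fixed points. This is Case~2 with $k=3$, so the error is $\exp(-\Theta(R))$.
\end{example}

The gap has a short explanation. Each iteration from equality costs a factor of $R$, so a whole tower of discs can be moved inside a $\emin$-class in polynomially many steps. Once the iteration stops, a disc can pass between two classes only if almost all smaller discs are in other classes. The classes then behave like the pegs of the classical Tower of Hanoi.

To make this precise, define a \emph{loose play} as a sequence of placements of linearly ordered discs on pegs with the following property. Whenever a disc goes from a peg $X$ to another peg $Y$ in some step, fewer than $n$ smaller discs were on $X$ or $Y$ before that step. Several discs may move in one step.

\begin{lemma}\label{lem:classes}
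Let $\equiv$ be a fixed point of $\Phi$. Replacing every graph by its $\equiv$-class turns any chain into a loose play.
\end{lemma}

\begin{lemma}\label{lem:loose}
Fix $n$ and $k\geq2$, and let $h\geq 1$ be an integer. In a loose play with $k$ pegs and fewer than $2^h$ steps, only $O(h^{k-2})$ distinct discs move.
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:classes} and~\ref{lem:loose}]
See Appendix.
\end{proof}

\section{Rational exponents}\label{sec:rates}
We now go in the opposite direction: we design puzzles of a prescribed difficulty and translate them into patterns. Both families are generated by the same two maps on exponents.

\begin{lemma}\label{lem:rationals}
Every rational $\alpha\geq1$ is obtained from $1$ by repeatedly applying the maps $x\mapsto x+1$ and $x\mapsto 2-1/x$, the latter only to numbers $x>1$.
\end{lemma}
\begin{proof}
Write $\alpha=u/v>1$ in lowest terms and use induction on $u$. If $\alpha\geq2$, apply the first map to $(u-v)/v$. Otherwise apply the second map to $v/(2v-u)>1$. In both cases the numerator is smaller than $u$.
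\end{proof}

\subsection{Boards and their translation}
\begin{definition}
A \emph{board} consists of a finite set $Q$ of \emph{pegs}, two distinct \emph{terminals} $s,t\in Q$, and finitely many \emph{rules}. A rule $a$ is an equivalence relation $\approx_a$ on $Q$ together with a union $P_a$ of its classes. The pegs in $P_a$ are \emph{transparent} for $a$, and the others are \emph{opaque}.

A \emph{position} $x\in Q^m$ puts disc $j$ on peg $x_j$, where disc $1$ is the smallest. An \emph{$a$-move} leads from $x$ to $y$ if every disc $j$ with $x_j\neq y_j$ satisfies
\[
x_j\approx_a y_j\qquad\text{and}\qquad x_i\in P_a\ \text{ for all } i<j.
\]
The move is \emph{charged} to disc $j$ if $x_j\neq y_j$ and $x_j\notin P_a$. A \emph{play} is a sequence of moves.
\end{definition}

When we describe a rule, every peg that we do not mention is opaque and forms a class by itself. We use the following immediate properties throughout. Moves are reversible, and two consecutive $a$-moves amount to one. A larger disc never obstructs a smaller one. A move is charged to at most one disc. Deleting discs from a play leaves a play, with the same charges to the remaining discs.

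\medskip\noindent\textbf{Costs.}
An \emph{evacuation} is a play that starts at $s^m$ and in which every disc leaves $s$ at least once. For a board $\Gamma$ and $m$ discs, we define:
\begin{itemize}
\item $\cross_\Gamma(m)$, the least number of moves from $s^m$ to $t^m$;
\item $\tow_\Gamma(m)$, the maximum over pegs $q,q'$ of the least number of moves from $q^m$ to $(q')^m$;
\item $\vis_\Gamma(m)$, the least number of moves in a play, from any position, in which every disc visits both terminals;
\item $\ev_\Gamma(m)$ and $\ev^*_\Gamma(m)$, the least number of moves, respectively of charged moves, in an evacuation.
\end{itemize}
These quantities may be infinite. They vanish at $m=0$ and are nondecreasing in $m$. A board is \emph{admissible} if $s$ is opaque for every rule and $t$ is transparent for some rule.

\begin{lemma}\label{lem:translation}
For every admissible board $\Gamma$ there is a pattern $\CG$ containing $\top$, with one graph for each peg, such that $\ev_\Gamma(R)\leq D_\CG(R)\leq\cross_\Gamma(R)$ for all $R$.
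\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

In the translation each rule becomes a group of processes. A transparent peg is a graph that cuts the group off from the rest of the system. An opaque peg is a graph through which the group learns all earlier rounds.

Both constructions below use the \emph{wall} $W$. It has pegs $s$ and $t$ and a single rule, with class $\{s,t\}$ and no transparent peg. Only the smallest disc can ever move in $W$.

\subsection{Polynomial rates}
An admissible board has \emph{degree} $\alpha$ if $\cross(m)=O(m^\alpha)$ and $\ev^*(m)=\Omega(m^\alpha)$. We count charged moves because they add up over disjoint sets of discs.

\begin{definition}[Series]
The pegs of $\Gamma\ser\Delta$ are those of $\Gamma$, those of a disjoint copy of $\Delta$, and a new peg $z$. Its terminals are $s_\Gamma$ and $z$. Its rules are:
\begin{enumerate}
\item every rule of $\Gamma$, with $z$ made transparent;
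\item every rule of $\Delta$;
\item the \emph{entry rule}, with class and transparent set both equal to $\{t_\Gamma,s_\Delta\}$;
\item the \emph{exit rule}, with class and transparent set both equal to $\{t_\Delta,z\}$.
\end{enumerate}
\end{definition}
The layout is
\[
s_\Gamma\ \overset{\Gamma}{\longleftrightarrow}\ t_\Gamma\ \overset{\text{entry}}{\longleftrightarrow}\ s_\Delta\ \overset{\Delta}{\longleftrightarrow}\ t_\Delta\ \overset{\text{exit}}{\longleftrightarrow}\ z .
\]
Discs on $z$ do not obstruct $\Gamma$, so a tower can cross $\Gamma$ in batches. However, a batch can enter $\Delta$ only if all smaller discs first come back across $\Delta$. Large batches are thus expensive in $\Gamma$, and small batches are expensive in $\Delta$.

\begin{lemma}\label{lem:series}
Let $\Sigma=\Gamma\ser\Delta$.
\begin{enumerate}
\item For $m,b\geq1$, we have $\cross_\Sigma(m)\leq\lceil m/b\rceil\,\bigl(\cross_\Gamma(b)+2\cross_\Delta(m)+3\bigr)$.
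\item For every evacuation of $m\geq2$ discs in $\Sigma$ there are $k\geq1$ and integers $m_1,\dots,m_k\geq0$ with sum $\lceil m/2\rceil$ such that the evacuation has at least
\[
\sum_{i=1}^k\ev^*_\Gamma(m_i)+(k-1)\,\ev^*_\Delta(\lfloor m/2\rfloor)
\]
charged moves, and at least $\max_i\ev_\Gamma(m_i)$ moves in total.
\end{enumerate}
\end{lemma}

Taking $\Gamma=W$ raises the degree of $\Delta$ by one. Taking $\Delta$ of degree $1$ turns the degree $\alpha$ of $\Gamma$ into $2-1/\alpha$. With Lemma~\ref{lem:rationals} this gives the first family.

\begin{theorem}\label{thm:poly}
For every rational $\alpha\geq1$ there are a finite set of processes and a pattern $\CG$ on it, containing $\top$, such that $\epsilon_\CG(R)=\Theta(R^{-\alpha})$.
\end{theorem}
\begin{proof}[Proof of Lemma~\ref{lem:series} and Theorem~\ref{thm:poly}]
See Appendix.
\end{proof}

For instance, the construction gives a pattern of six graphs with error $\Theta(R^{-2})$, and one of ten graphs with error $\Theta(R^{-3/2})$.

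\subsection{Stretched exponential rates}
A board has \emph{order} $\alpha$ if $\log\tow(m)=O(m^{1/\alpha})$ and $\log\vis(m)=\Omega(m^{1/\alpha})$ as $m\to\infty$. In a series the costs of the batches add. We now need them to multiply.

\begin{definition}[Product]
Let $\Delta$ have rules $a_0,\dots,a_r$, where $r\geq1$ and each rule has a transparent peg. The \emph{track} $C$ consists of $2r$ copies $\Gamma_1,\dots,\Gamma_{2r}$ of $\Gamma$, glued end to end so that $\Gamma_i$ has terminals $c_{i-1}$ and $c_i$. The board $\Gamma\otimes\Delta$ has pegs $Q_\Delta\times C$ and terminals
\[
A=(s_\Delta,c_0),\qquad B=(t_\Delta,c_{2r}).
\]
The \emph{parking peg} of $\Gamma_i$ is $B$ if $i$ is odd, and $A$ if $i$ is even. The rules are:
\begin{enumerate}
\item for each $a_i$, a \emph{vertical} rule that relates $(x,c)$ to $(y,c)$ whenever $x\approx_{a_i}y$. Its transparent set is $P_{a_i}\times\{c_{2i}\}$;
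\item for each rule $a$ of each copy $\Gamma_i$, a \emph{horizontal} rule that relates $(x,c)$ to $(x,c')$ whenever $c\approx_a c'$ in $\Gamma_i$. Its transparent set consists of $Q_\Delta\times P_a$ and the parking peg of $\Gamma_i$.
\end{enumerate}
\end{definition}

The track coordinate of the parking peg of $\Gamma_i$ lies outside $\Gamma_i$, so every transparent set is a union of classes. A product has at least two rules, each with a transparent peg, and can therefore serve as $\Delta$ in a further product.

When a batch of large discs crosses $\Delta$, each change of rule sends all smaller discs along the track. Unless they pay for crossing $\Gamma$ together, nearly all of them must visit both parking pegs. To do so they have to solve the whole puzzle themselves.

\begin{lemma}\label{lem:product}
Let $\Pi=\Gamma\otimes\Delta$. There is a constant $\kappa\geq 2$ such that, for all $m,b\geq1$:
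\begin{enumerate}
\item $\tow_\Pi(m)\leq 2\,\tow_\Gamma(b)\,\bigl(\kappa\,\tow_\Delta(b)\bigr)^{\lceil m/b\rceil}$;
\item if $2\leq\vis_\Delta(b)<\infty$, then $\vis_\Pi(m)\geq\min\bigl\{\vis_\Gamma(b),\ (\vis_\Delta(b)-1)^{\lceil m/(3b)\rceil-1}\bigr\}$.
\end{enumerate}
\end{lemma}

Taking $\Delta$ of constant cost raises the order of $\Gamma$ by one. Taking $\Gamma$ of order $1$ turns the order $\alpha>1$ of $\Delta$ into $2-1/\alpha$. These are again the maps of Lemma~\ref{lem:rationals}.

\begin{theorem}\label{thm:stretched}
For every rational $\alpha\geq1$ there are a finite set of processes and a pattern $\CG$ on it, containing $\top$, such that $\epsilon_\CG(R)=\exp(-\Theta(R^{1/\alpha}))$.
\end{theorem}

The two families do not exhaust the possible rates. Combining the constructions produces logarithmic factors.

\begin{corollary}\label{cor:log}
For all rationals $\alpha\geq2$ and $\beta\geq1$, some pattern containing $\top$ has $\epsilon_\CG(R)=\Theta\bigl(R^{-\alpha}(\log R)^\beta\bigr)$.
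\end{corollary}
\begin{proof}[Proof of Lemma~\ref{lem:product}, Theorem~\ref{thm:stretched} and Corollary~\ref{cor:log}]
See Appendix.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A finite set of communication graphs, from which the adversary chooses freely in each round, can make the depth of knowledge grow like $R^\alpha$ or like $\exp(\Theta(R^{1/\alpha}))$ for any rational $\alpha\geq1$. It cannot produce growth strictly between the polynomial and the stretched exponential range. The optimal error of randomized coordinated attack behaves in the same way.

We have not determined all possible rates. In particular, we do not know whether an irrational exponent can occur, or whether the exponent can be computed from the pattern. We also have no general test that separates exponential from stretched exponential decay. Finally, our constructions make no attempt to economize on processes. It would be interesting to know how many are needed for an error such as $\Theta(R^{-3/2})$.

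\begin{thebibliography}{99}
\bibitem{AEH75} E.~A. Akkoyunlu, K.~Ekanadham, and R.~V. Huber. Some constraints and tradeoffs in the design of network communications. In \emph{SOSP}, pages 67--74, 1975.
\bibitem{CFN15} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Approximate consensus in highly dynamic networks: The role of averaging algorithms. In \emph{ICALP}, 2015.
\bibitem{CS04} X.~Chen and J.~Shen. On the Frame--Stewart conjecture about the Towers of Hanoi. \emph{SIAM J. Comput.}, 33(3):584--589, 2004.
\bibitem{CDZ14} T.~Colcombet, L.~Daviaud, and F.~Zuleger. Size-change abstraction and max-plus automata. In \emph{MFCS}, LNCS 8634, pages 208--219, 2014.
\bibitem{CGP15} \'E.~Coulouma, E.~Godard, and J.~Peters. A characterization of oblivious message adversaries for which consensus is solvable. \emph{Theor. Comput. Sci.}, 584:80--90, 2015.
\bibitem{FS41} J.~S. Frame and, independently, B.~M. Stewart. Solutions to Advanced Problem 3918. \emph{Amer. Math. Monthly}, 48(3):216--219, 1941.
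\bibitem{FNS21} M.~F\"ugger, T.~Nowak, and M.~Schwarz. Tight bounds for asymptotic and approximate consensus. \emph{J. ACM}, 68(6):46:1--46:35, 2021.
\bibitem{Gray78} J.~Gray. Notes on data base operating systems. In \emph{Operating Systems, An Advanced Course}, pages 393--481. Springer, 1978.
\bibitem{GS06} R.~Grigorchuk and Z.~\v{S}uni\'c. Asymptotic aspects of Schreier graphs and Hanoi Towers groups. arXiv:math/0601592, 2006.
\bibitem{HM90} J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in a distributed environment. \emph{J. ACM}, 37(3):549--587, 1990.
\bibitem{KLR26} S.~Knight, D.~Lehnherr, and S.~Rajsbaum. An epistemic analysis of random coordinated attack. arXiv:2606.17860, 2026.
\bibitem{Sze99} M.~Szegedy. In how many steps the $k$ peg version of the Towers of Hanoi game can be solved? In \emph{STACS}, LNCS 1563, pages 356--361, 1999.
\bibitem{VL96} G.~Varghese and N.~A. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. \emph{Inf. Comput.}, 128(1):57--71, 1996.
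\bibitem{WPRSS24} K.~Winkler, A.~Paz, H.~Rincon Galeana, S.~Schmid, and U.~Schmid. The time complexity of consensus under oblivious message adversaries. \emph{Algorithmica}, 86(6):1830--1861, 2024.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}

\subsection*{Lemma~\ref{lem:depth}}
\begin{proof}
Write $D=D_\CG(R)$. Suppose $\sigma\sim_p\tau$, and let $j$ be the first index with $\sigma_j=\top$. Then $S_{j+1}=N$, so $\sigma$ and $\tau$ agree beyond $j$. A step of a chain therefore removes at most one entry $\top$. A blind schedule has none, so $D\geq R$.

\medskip\noindent\textbf{Lower bound.}
Assume $D<\infty$ and take a protocol with error $\epsilon$. Let $\pi_p(\sigma)$ be the probability that $p$ decides $1$ under $\sigma$ when all inputs are $1$. Then $\pi_p(\top^R)=1$, and $\pi_p(\sigma)=\pi_p(\tau)$ whenever $\sigma\sim_p\tau$. Randomized Agreement gives $|\pi_p(\sigma)-\pi_q(\sigma)|\leq\epsilon$. If $p$ is blind in $\sigma$, then $\pi_p(\sigma)=0$, because some input can be changed to $0$ without changing the state of $p$.

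Take a chain $\top^R=\sigma^0\sim_{p_1}\sigma^1\sim_{p_2}\dots\sim_{p_D}\sigma^D$ and a process $p_{D+1}$ that is blind in $\sigma^D$. By induction on $i$ we have $\pi_{p_{i+1}}(\sigma^i)\geq1-i\epsilon$. For $i=D$ this gives $\epsilon\geq1/D$.

\medskip\noindent\textbf{Upper bound.}
Let $h(\sigma)$ be the least length of a chain from $\sigma$ to a blind schedule. Give $p$ level $0$ in $\sigma$ if it is blind, and level $1+\min\{h(\tau)\mid\tau\sim_p\sigma\}$ otherwise. A process can compute its level from its state. All levels in $\sigma$ belong to $\{h(\sigma),h(\sigma)+1\}$.

If $D<\infty$, a designated process draws a key uniformly from $\{1,\dots,D\}$ before its first message. A process decides $1$ exactly when it is not blind, all inputs are $1$, and its level is at least the key. This is well defined, since a process that is not blind knows the inputs and the key. Validity holds because all levels in $\top^R$ are at least $D$. Disagreement under $\sigma$ requires the key to equal $h(\sigma)+1$, which has probability at most $1/D$.

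If $D=\infty$, use the fixed key $\infty$. The levels in a schedule are all finite or all infinite, so the error is $0$.
\end{proof}

\section{Proofs for Section~\ref{sec:gap}}

\subsection*{Lemma~\ref{lem:classes}}
\begin{proof}
Let $\sigma\sim_p\tau$, and suppose that $\sigma_j$ and $\tau_j$ lie in different classes $X$ and $Y$. The cone of $p$ in $\sigma$ grows at most $n-1$ times. It therefore suffices to show that $\sigma_i\notin X\cup Y$ for every $i<j$ with $S_i=S_{i+1}$.

For such an $i$, the set $S_i$ is closed in $\sigma_i$. Since $S_i\subseteq S_j$, equation~\eqref{eq:cone} gives $\sigma_j\approx_{S_i}\tau_j$. If $\sigma_i\in X$, then $(\sigma_j,\tau_j)$ is a $\equiv$-link. If $\sigma_i\in Y$, then $(\tau_j,\sigma_j)$ is one. As $\equiv$ is a fixed point, either case would imply $X=Y$.
\end{proof}

\subsection*{Lemma~\ref{lem:loose}}
\begin{proof}
Let $M_k(h)$ be the supremum of the number of discs that move in a loose play with $k$ pegs and fewer than $2^h$ steps. Deleting discs preserves looseness. In one step at most $n$ discs leave any given peg, as one sees by considering the largest of them. So at most $kn$ discs move in one step. Clearly $M_k(0)=0$. Also $M_2(h)\leq n$, since with two pegs only the $n$ smallest discs can move. We show that, for $k\geq3$ and $h\geq1$,
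\begin{equation}\label{eq:rec}
M_k(h)\leq M_k(h-1)+2M_{k-1}(h)+2kn+2 .
\end{equation}
This gives $M_k(h)\leq h\,(2M_{k-1}(h)+2kn+2)$, and the lemma follows by induction on $k$.

Take a loose play with fewer than $2^h$ steps and delete the discs that never move. Put $\ell=M_{k-1}(h)+1$. Call the $2\ell+kn$ largest discs \emph{big} and the others \emph{small}; if there are not that many discs, we are done. Cut the play after the first step by which at least $\ell$ big discs have moved. Fewer than $\ell+kn$ big discs have moved by then, so at least $\ell$ big discs move in each of the two parts. One part has fewer than $2^{h-1}$ steps, and we consider only that part.

Suppose that $n$ small discs stay on one peg $X$ throughout this part. Then no big disc enters or leaves $X$. The big discs that move thus form a loose play on the other $k-1$ pegs, which contradicts the choice of $\ell$. Hence fewer than $kn$ small discs stay in place, while at most $M_k(h-1)$ small discs move. Adding the $2\ell+kn$ big discs gives~\eqref{eq:rec}.
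\end{proof}

\subsection*{Theorem~\ref{thm:gap}}
\begin{proof}
The three cases are exclusive and exhaustive because $\emin$ refines $\emax$. By Lemma~\ref{lem:depth} it suffices to bound $D_\CG(R)$, and that lemma already gives $\epsilon_\CG(R)\leq1/R$.

Let $d_R(G,H)$ be the least length of a chain from $G^R$ to $H^R$, with $d_0=0$. By~\eqref{eq:cone}, a chain remains a chain when the same sequence $\rho$ is appended to all its members. For a link $(G,H)$ with witness $F$, we claim that
\begin{align}
d_R(G,H)&\leq d_{R-1}(G,F)+1+d_{R-1}(F,H),\label{eq:exp}\\
d_R(G,H)&\leq\sum_{j=0}^{R-1}\bigl(2d_j(G,F)+1\bigr).\label{eq:poly}
\end{align}
For~\eqref{eq:exp}, pass through $F^{R-1}G$ and $F^{R-1}H$, which are one step apart by~\eqref{eq:link}. For~\eqref{eq:poly}, go from $G^jH^{R-j}$ to $G^{j+1}H^{R-j-1}$ for $j=0,\dots,R-1$ in turn. To do so, change the first $j$ entries to $F$, apply~\eqref{eq:link}, and change them back to $G$.

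We also need the following observation. Suppose that the class of $\top$ under a fixed point of $\Phi$ has another member. Then this class contains a link $(G,H)$ with $G\neq H$, together with its witness $F$. The corresponding closed set $S$ differs from $N$, because $G\approx_S H$. Hence $F^R$ is blind, and $D_\CG(R)\leq d_R(\top,F)$ for a graph $F$ in the class of $\top$.

\medskip\noindent\textbf{Case 1.}
Let $\equiv^i$ be the $i$-th iterate of $\Phi$ from the total relation. We show by induction on $i$ that every schedule $\sigma$ joined to $\top^R$ by a chain satisfies $\sigma_j\equiv^i\top$ for all $j>in$. This is trivial for $i=0$.

Assume it for $i$. Let $\sigma\sim_p\tau$ be a step of a chain from $\top^R$, and let $(i+1)n<j\leq R$. The $n+1$ nonempty sets $S_{in+1}\subseteq\dots\subseteq S_{(i+1)n+1}$ cannot all differ. So $S_l$ is closed in $\sigma_l$ for some $l$ with $in<l\leq(i+1)n$. We have $\sigma_j\approx_{S_l}\tau_j$ by~\eqref{eq:cone}, and $\sigma_l\equiv^i\top\equiv^i\sigma_j$ by the induction hypothesis. Thus $(\sigma_j,\tau_j)$ is a $\equiv^i$-link, and $\sigma_j\equiv^{i+1}\tau_j$. Applying this to every step of the chain completes the induction.

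Now take $i=|\CG|-1$ and $R\geq n|\CG|$. Every schedule joined to $\top^R$ has $\sigma_R\emax\top$, hence $\sigma_R=\top$, and is not blind. So $D_\CG(R)=\infty$.

\medskip\noindent\textbf{Case 2.}
Let $\mu_R$ be the maximum of $d_R$ over pairs in the $\emax$-class of $\top$. Any two members of this class are joined by fewer than $|\CG|$ links, whose ends and witnesses lie in the class. By~\eqref{eq:exp}, $\mu_R\leq|\CG|(2\mu_{R-1}+1)$. With the observation, $D_\CG(R)\leq\mu_R\leq(3|\CG|)^R$.

Next take a shortest chain from $\top^R$ to a blind schedule. By Lemma~\ref{lem:classes} it gives a loose play on the $k\geq 2$ classes of $\emin$. All $R$ discs move, since they start on the class $\{\top\}$ and end elsewhere. Lemma~\ref{lem:loose} yields $R=O\bigl((1+\log D_\CG(R))^{k-2}\bigr)$. As this holds for all $R$, we get $k\geq3$ and $D_\CG(R)\geq\exp(\Omega(R^{1/(k-2)}))$.

\medskip\noindent\textbf{Case 3.}
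Let $\equiv_i$ be the $i$-th iterate of $\Phi$ from equality. We claim that $G\equiv_iH$ implies $d_R(G,H)=O(R^i)$. This is trivial for $i=0$. If it holds for $i$, then~\eqref{eq:poly} gives $d_R=O(R^{i+1})$ for each $\equiv_i$-link, and graphs related by $\equiv_{i+1}$ are joined by fewer than $|\CG|$ such links. Taking $i=|\CG|-1$ and using the observation, we obtain $D_\CG(R)=O(R^{|\CG|-1})$.

\medskip\noindent\textbf{Running time.}
The set of processes with a path to $p$ in $F$ is closed in $F$, and every closed set contains a set of this form. It suffices to try these $n$ sets for each triple $(G,H,F)$. Thus $\Phi$ and its two fixed points are computable in polynomial time.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

\subsection*{Lemma~\ref{lem:translation}}
\begin{proof}
Add a rule $0$ whose relation is equality and which has no transparent peg. It moves no disc, so it changes no cost. Let $N$ be the disjoint union of groups $N_a$, one for each rule, each of size $1+\lceil\log_2|Q|\rceil$. For $p\in N_a$, at least $|Q|$ subsets of $N_a$ contain $p$. We can therefore assign to each peg $q$ such a subset $\mathsf{code}_p(q)$, with
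\[
\mathsf{code}_p(s)=N_a\qquad\text{and}\qquad \mathsf{code}_p(q)=\mathsf{code}_p(q')\ \text{ iff }\ q\approx_a q'.
\]
Define a graph $G_q$ by setting, for $p\in N_a$,
\[
\inn_p(G_q)=\begin{cases}\mathsf{code}_p(q)&\text{if } q\in P_a,\\ \mathsf{code}_p(q)\cup(N\setminus N_a)&\text{otherwise.}\end{cases}
\]
Let $\CG=\{G_q\mid q\in Q\}$. Since $s$ is opaque for all rules, $G_s=\top$. Since $P_a$ is a union of classes, $\inn_p(G_q)=\inn_p(G_{q'})$ holds exactly when $q\approx_a q'$. In particular, each member of $N_0$ tells all the graphs apart. We identify a position $x$ with the schedule $(G_{x_1},\dots,G_{x_R})$.

Fix $p\in N_a$ and a position $x$. Let $j$ be the smallest disc on a peg that is opaque for $a$, with $j=\infty$ if there is none. The cone of $p$ satisfies $S_i\subseteq N_a$ for $i\leq j$, and $S_i$ meets $N_0$ for $i>j$. By~\eqref{eq:cone}, $x\sim_p y$ holds exactly when $x_i\approx_a y_i$ for $i\leq j$ and $x_i=y_i$ for $i>j$. This says that an $a$-move leads from $x$ to $y$. Hence chains and plays coincide.

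A blind schedule has no disc on $s$, so $D_\CG(R)\geq\ev_\Gamma(R)$. If $t\in P_a$, then the members of $N_a$ are blind in $t^R$, because their cones stay inside $N_a\neq N$. So $D_\CG(R)\leq\cross_\Gamma(R)$.
\end{proof}

\subsection*{Lemma~\ref{lem:series}}
\begin{proof}
\textbf{Upper bound.}
Suppose that the $j$ smallest discs are on $z$ and the others are on $s_\Gamma$. Move the next $b$ discs, or all remaining ones if there are fewer, across $\Gamma$. This is allowed because $z$ is transparent for the rules of $\Gamma$. Bring the $j$ smallest discs to $t_\Delta$ in one move, and then across $\Delta$ to $s_\Delta$. Bring the batch to $s_\Delta$ in one move. Finally, take all these discs across $\Delta$, and to $z$ in one more move. This costs at most $\cross_\Gamma(b)+2\cross_\Delta(m)+3$ moves, and it is repeated $\lceil m/b\rceil$ times.

\medskip\noindent\textbf{Lower bound.}
Let $U$ consist of the $\lfloor m/2\rfloor$ smallest discs and $L$ of the others. Number the moves from $1$ and put $e_0=0$. Let $u_i$ be the first move after $e_{i-1}$ in which the entry rule moves a disc of $L$. Let $e_i$ be the first move after $u_i$ in which the exit rule moves a disc of $L$. Let $k$ be the first index for which $u_k$ or $e_k$ does not exist, and put $e_k=\infty$.

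Let $L_i$ be the set of discs of $L$ that first leave $s_\Gamma$ strictly between moves $e_{i-1}$ and $e_i$, and put $m_i=|L_i|$. A disc can leave $s_\Gamma$ only by a rule of $\Gamma$, so the sets $L_1,\dots,L_k$ partition $L$.

To reach $z$, a disc of $L_i$ must be moved by the entry rule after $e_{i-1}$, and later by the exit rule. So no disc of $L_i$ is on $z$ before move $e_i$. Keep only the discs of $L_i$ and the moves before $e_i$, and replace every peg of $\Delta$ by $t_\Gamma$. Moves by rules other than those of $\Gamma$ now change nothing. Moves by rules of $\Gamma$ remain legal in $\Gamma$, since $z$ does not occur. The result is an evacuation of $m_i$ discs in $\Gamma$. Hence the original play has at least $\ev_\Gamma(m_i)$ moves, and at least $\ev^*_\Gamma(m_i)$ moves charged to discs of $L_i$.

Now let $i<k$. Just after move $u_i$, all of $U$ is on $\{t_\Gamma,s_\Delta\}$. Just before move $e_i$, all of $U$ is on $\{t_\Delta,z\}$. Keep only $U$ and the moves in between. Replace every peg of $\Gamma$ by $s_\Delta$, and replace $z$ by $t_\Delta$. Moves by rules of $\Delta$ remain legal, and all other moves change nothing. We obtain a play of $\Delta$ that takes $U$ from $s_\Delta$ to $t_\Delta$, which is an evacuation. So at least $\ev^*_\Delta(|U|)$ moves between $u_i$ and $e_i$ are charged to discs of $U$.

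These $k-1$ intervals are disjoint, the sets $U,L_1,\dots,L_k$ are disjoint, and a move is charged to at most one disc. The bounds on charged moves therefore add.
\end{proof}

\subsection*{Theorem~\ref{thm:poly}}
\begin{proof}
Since $\ev\geq\ev^*$, Lemmas~\ref{lem:depth} and~\ref{lem:translation} show that it suffices to build a board of degree $\alpha$. We follow Lemma~\ref{lem:rationals}. The series $\Gamma\ser\Delta$ is admissible whenever $s_\Gamma$ is opaque for all rules of $\Gamma$. In an admissible board each disc is charged when it leaves $s$, so $\ev^*(m)\geq m$. Consequently, a board of degree $x$ satisfies $\ev^*(m)\geq cm^x$ for some $c>0$ and \emph{all} $m\geq0$.

\medskip\noindent\textbf{Degree $1$.}
Let $\Lambda$ have pegs $s,q,t$ and two rules. The first has class $\{s,q\}$ and transparent set $\{t\}$. The second has class and transparent set both equal to $\{q,t\}$. This board is admissible. Moving the discs to $t$ one at a time, smallest first, gives $\cross_\Lambda(m)\leq2m$. So $\Lambda$ has degree~$1$.

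\medskip\noindent\textbf{From $x$ to $x+1$.}
Let $\Delta$ have degree $x$, and apply Lemma~\ref{lem:series} to $W\ser\Delta$. Taking $b=1$ gives $\cross(m)=O(m^{x+1})$. Since $\ev_W(2)=\infty$, every $m_i$ is at most $1$. Thus $k\geq m/2$, and $\ev^*(m)=\Omega(m^{x+1})$.

\medskip\noindent\textbf{From $x$ to $2-1/x$.}
Let $\Gamma$ have degree $x>1$, and apply Lemma~\ref{lem:series} to $\Gamma\ser\Lambda$. Taking $b=\lceil m^{1/x}\rceil$ gives $\cross(m)=O(m^{2-1/x})$. By convexity, the number of charged moves in an evacuation is at least
\[
c\,k\Bigl(\frac{m}{2k}\Bigr)^{x}+(k-1)\lfloor m/2\rfloor .
\]
If $k\leq2m^{1-1/x}$, the first term is $\Omega(m^{2-1/x})$. Otherwise the second term is.
\end{proof}

\subsection*{Lemma~\ref{lem:product}}
\begin{proof}
Let $J$ consist of the $\min\{b,m\}$ largest discs and $U$ of the others. Put $\tow_\Pi(m)=0$ for $m\leq0$.

\medskip\noindent\textbf{Upper bound.}
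We may assume that $\tow_\Gamma(b)$ and $\tow_\Delta(b)$ are finite. We move a tower from $(x,c)$ to $(y,c')$. Between the operations below, the discs of $J$ share a track coordinate and the discs of $U$ share a peg. Wherever $J$ is, we can send $U$ to any peg in at most $\tow_\Pi(m-b)$ moves.

We can also give $J$ any track coordinate without changing its first coordinates. This requires passing through at most $2r$ copies of $\Gamma$. For each copy, send $U$ to its parking peg and then make at most $\tow_\Gamma(b)$ horizontal moves.

Now follow a play of $\Delta$, of length at most $\tow_\Delta(b)$, that takes $J$ from $x$ to $y$. To imitate an $a_i$-move, bring $J$ to track coordinate $c_{2i}$, send $U$ to a peg of $P_{a_i}\times\{c_{2i}\}$, and make the vertical move. At the end, bring $J$ to $c'$ and send $U$ to $(y,c')$. With $\kappa=2(2r+1)$, this gives
\[
\tow_\Pi(m)\leq\kappa\,\tow_\Delta(b)\,\bigl(\tow_\Gamma(b)+\tow_\Pi(m-b)\bigr).
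\]
Unfolding the recurrence $\lceil m/b\rceil$ times gives a geometric sum of ratio at least $2$, and the first claim follows.

\medskip\noindent\textbf{Lower bound.}
Put $g=\vis_\Delta(b)-1\geq1$. We show that, for $m>3b$,
\begin{equation}\label{eq:vis}
\vis_\Pi(m)\geq g\cdot\min\{\vis_\Gamma(b),\ \vis_\Pi(m-3b)\}.
\end{equation}
Since $\vis_\Pi(m)\geq1$ for $m\geq1$, the second claim then follows by induction on $m$.

Take a play in which every disc visits $A$ and $B$. Keep only $J$ and the first coordinates. Horizontal moves now change nothing, and vertical moves become moves of $\Delta$. Every disc of $J$ visits $s_\Delta$ and $t_\Delta$. After we discard the moves that change nothing and merge consecutive moves by the same rule, at least $g+1$ moves remain. So we can select $g+1$ vertical moves of the original play, each moving a disc of $J$, such that consecutive selected moves use different rules.

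Just before and just after a selected move with rule $a_i$, all of $U$ has track coordinate $c_{2i}$. The selected moves thus delimit $g$ disjoint intervals, in each of which $U$ travels from some $c_{2i}$ to some $c_{2i'}$ with $i'\neq i$. Fix such an interval with fewer than $\vis_\Gamma(b)$ moves. To prove~\eqref{eq:vis}, it suffices to show that it has at least $\vis_\Pi(m-3b)$ moves.

Some copy $\Gamma_l$ with $l$ odd lies between $c_{2i}$ and $c_{2i'}$. Its parking peg is $B$. Keep only the discs of $U$ that do not visit $B$ during the interval, and keep only their track coordinates. Collapse the track on each side of $\Gamma_l$ to the corresponding terminal of $\Gamma_l$. Vertical moves, and horizontal moves of other copies, now change nothing. Horizontal moves of $\Gamma_l$ remain legal in $\Gamma$, because no remaining disc uses the parking peg. We obtain a play of $\Gamma$ with fewer than $\vis_\Gamma(b)$ moves in which every disc visits both terminals. Hence fewer than $b$ discs of $U$ avoid $B$.

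An even copy also lies between $c_{2i}$ and $c_{2i'}$, so in the same way fewer than $b$ discs of $U$ avoid $A$. At least $m-3b$ discs therefore visit both $A$ and $B$ during the interval, and it has at least $\vis_\Pi(m-3b)$ moves.
\end{proof}

\subsection*{Theorem~\ref{thm:stretched}}
\begin{proof}
We first build a product board of order $\alpha$, following Lemma~\ref{lem:rationals}. Let $V$ have pegs $0,1,2,3$ and terminals $0$ and $3$. It has three rules, with classes $\{0,1\}$, $\{1,2\}$ and $\{2,3\}$ respectively, and every peg is transparent for every rule. Then $\tow_V(m)=\vis_V(m)=3$ for all $m\geq1$.

\medskip\noindent\textbf{Order $1$.}
Apply Lemma~\ref{lem:product} to $W\otimes V$. Taking $b=1$ gives $\tow(m)\leq2(3\kappa)^m$. Taking $b=2$ gives $\vis(m)\geq2^{\lceil m/6\rceil-1}$, because $\vis_W(2)=\infty$.

\medskip\noindent\textbf{From $x$ to $x+1$.}
Let $\Gamma$ have order $x$. For $\Gamma\otimes V$, take $b=\lceil m^{x/(x+1)}\rceil$. Both $b$ and $m/b$ tend to infinity, so Lemma~\ref{lem:product} gives
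\[
\log\tow(m)=O(b^{1/x}+m/b),\qquad\log\vis(m)=\Omega(\min\{b^{1/x},m/b\}).
\]
Both $b^{1/x}$ and $m/b$ are $\Theta(m^{1/(x+1)})$, so the order is $x+1$.

\medskip\noindent\textbf{From $x$ to $2-1/x$.}
Let $\Gamma$ have order $1$, and let $\Delta$ be a product board of order $x>1$. For $\Gamma\otimes\Delta$, take $b=\lceil m^{x/(2x-1)}\rceil$. Since $x>1$, again both $b$ and $m/b$ tend to infinity. Lemma~\ref{lem:product} gives
\[
\log\tow(m)=O\Bigl(b+\frac mb\,b^{1/x}\Bigr),\qquad\log\vis(m)=\Omega\Bigl(\min\Bigl\{b,\frac mb\,b^{1/x}\Bigr\}\Bigr).
\]
Both terms are $\Theta(m^{x/(2x-1)})$, so the order is $2-1/x$.

\medskip\noindent\textbf{An admissible board.}
Let $\Pi$ have order $\alpha$ and terminals $A$ and $B$. Form $\Pi^+$ by adding a peg $s$, opaque for all old rules, and a rule with class $\{s,A\}$ and transparent set $\{B\}$. The terminals of $\Pi^+$ are $s$ and $B$, and it is admissible.

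When the $j$ smallest discs are on $B$, disc $j+1$ can move from $s$ to $A$. We can then bring the $j$ smallest discs to $A$, and all $j+1$ discs to $B$. Hence $\cross_{\Pi^+}(m)\leq m\,(2\tow_\Pi(m)+1)$.

Conversely, when the largest disc first leaves $s$ in an evacuation, the other $m-1$ discs are on $B$. Replacing $s$ by $A$ turns their moves up to that time into a play of $\Pi$ from $A$ to $B$. Hence $\ev_{\Pi^+}(m)\geq\vis_\Pi(m-1)$.

So both $\cross_{\Pi^+}(m)$ and $\ev_{\Pi^+}(m)$ are $\exp(\Theta(m^{1/\alpha}))$. Lemmas~\ref{lem:depth} and~\ref{lem:translation} complete the proof.
\end{proof}

\subsection*{Corollary~\ref{cor:log}}
\begin{proof}
Let $\Gamma=\Pi^+$ for a board $\Pi$ of order $\beta$, as in the previous proof, and let $\Delta$ have degree $\alpha-1$. We apply Lemma~\ref{lem:series} to the admissible board $\Gamma\ser\Delta$.

Take $b=\lfloor c(\log m)^\beta\rfloor$, with $c>0$ so small that $\cross_\Gamma(b)\leq m$ for large $m$. This gives $\cross(m)=O(m^\alpha/(\log m)^\beta)$.

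In an evacuation with at most $m^\alpha$ moves, we have $\ev_\Gamma(m_i)\leq m^\alpha$, and hence $m_i=O((\log m)^\beta)$ for all $i$. So $k=\Omega(m/(\log m)^\beta)$, and the evacuation has at least $(k-1)\,\ev^*_\Delta(\lfloor m/2\rfloor)=\Omega(m^\alpha/(\log m)^\beta)$ moves. Lemmas~\ref{lem:depth} and~\ref{lem:translation} give the claim.
\end{proof}

\end{document}
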